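\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Instance-Optimal Independence Testing\\ and the Price of Unknown Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas and Kane determined the worst-case sample complexity of testing whether a discrete distribution is a product or is $\eps$-far from one. We determine how far their bound can be improved for each choice of marginals, in any fixed dimension. Our benchmark is the best tester that knows the marginals up to relabeling.

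We first prove a lower bound for every tuple of marginals and match it, up to constant factors in the sample size and in $\eps$. We then show that no single tester attains this benchmark for all marginals, and that the price is a factor $\Theta(\log^{1/4}(1/\eps))$. One tester, using $O(s\log^{1/4}(1/\eps))$ samples, succeeds at distance $\eps$ whenever the benchmark succeeds with $s$ samples at distance $c\eps$, for a constant $c>0$. For all small $\eps$ and all $s\ge\eps^{-18}$, we construct a two-dimensional family on which this many samples are necessary, even if one marginal is known exactly.
\end{abstract}

\section{Introduction}

\subsection{Background}

An independence tester receives samples from a distribution on $[n_1]\times\dots\times[n_d]$ and must tell a product distribution from one that is $\eps$-far from every product in $\ell_1$-distance. Following~\cite{BFF01,LRR13,ADK15}, Diakonikolas and Kane~\cite{DK16} showed that the sample complexity of this task is
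\begin{equation}\label{eq:dk}
\Theta\Big(N^{1/2}/\eps^{2}+\max_k\,(n_kN)^{1/3}/\eps^{4/3}\Big),\qquad N=n_1\cdots n_d .
\end{equation}
Their hard instances have very particular marginals, and other marginals can make the problem much easier.

For testing closeness of two distributions, the same paper goes beyond the worst case. It sorts the domain into categories by estimated mass and runs an $\ell_2$-test on each. The cost depends on the unknown distributions and carries logarithmic factors. The authors remark that a linear combination of the individual statistics removes these factors.

This suggests two questions. What replaces (\ref{eq:dk}) for given marginals? And can one tester attain the answer for all marginals, with no logarithmic loss? We answer the first with a formula. The answer to the second is no, and we find the order of the loss.

\subsection{Notation}

The dimension $d\ge2$ is fixed, and constants may depend on it. Elements of $[n_k]$ are \emph{symbols} and elements of $[n_1]\times\dots\times[n_d]$ are \emph{cells}. We write $p^\times$ for the product of the marginals of $p$, and $\dep(p)=\|p-p^\times\|_1$. By the triangle inequality, $\dep(p)$ is within a factor $d+1$ of the distance from $p$ to the nearest product. A \emph{relabeling} permutes the symbols of each coordinate. Unless a probability is specified, ``accepts'' and ``rejects'' mean with probability at least $2/3$.

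\subsection{Our Contributions}

\begin{definition}
For a product distribution $q$ and $\eps>0$, let $\OPT(q,\eps)$ be the least number of samples used by a tester that accepts every relabeling of $q$ and rejects every $p$ such that $p^\times$ is a relabeling of $q$ and $\dep(p)>\eps$.
\end{definition}

Such a tester knows the multiset of probabilities in each marginal. We call it \emph{informed}. Our formula for $\OPT$ uses $d+1$ ways of writing $q=q^1\times\dots\times q^d$ as a matrix.

\begin{definition}\label{def:R}
Fix an integer $s\ge2$. Symbol $i$ of coordinate $k$ is \emph{light} if $q^k_i\le1/s$ and \emph{heavy} otherwise. It is \emph{dominant} if $q^k_i>2/3$. The \emph{core} $K$ is the set of cells with at least two non-dominant symbols. For $0\le k\le d$, \emph{view $k$} consists of a factorization $q_{ij}=a_ib_j$, a set $I$ of rows, a set $J$ of columns, and a number $\kappa$:
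\begin{itemize}
\item In view $0$ there is one row, $a=(1)$ and $b=q$. The set $I$ consists of that row, $J=K$, and $\kappa=1$.
\item In view $k\ge1$, $a=q^k$ and $b$ is the product of the other marginals. The set $I$ consists of the light rows, $J$ consists of the columns containing a non-dominant symbol, and $\kappa=\sum_ia_i^2e^{-sa_i}$, summed over all rows.
\end{itemize}
In every view $I\times J\subseteq K$. Let
\begin{equation}\label{eq:R}
R^k_s(q)=\max\Big\{\sum_{i\in I,\,j\in J}a_ib_j\delta_{ij}\ :\ \delta\in[0,1]^{I\times J},\ \ s^2\sum_{j\in J}b_j^2\Big(\sum_{i\in I}a_i^2\delta_{ij}^2\Big)^2\le\kappa\Big\}.
\end{equation}
Let $\beta$ be the second largest of the $d$ numbers $1-\max_iq^k_i$, and put
\[
R_s(q)=\min(\beta,1/s)+\sum_{k=0}^dR^k_s(q).
\]
\end{definition}

\noindent\textbf{1. A tight bound for every tuple of marginals.} Up to constants, $R_s(q)$ is the smallest amount of dependence that $s$ samples can reliably detect.

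\begin{theorem}\label{thm:local}
There are $c,C>0$, depending only on $d$, such that for every product distribution $q$, integer $s\ge2$ and $\eps>0$:
\begin{itemize}
\item[(a)] if $\eps<cR_s(q)$, then $\OPT(q,\eps)>cs$;
\item[(b)] if $\eps\ge CR_s(q)$, then $\OPT(q,\eps)\le Cs$.
\end{itemize}
\end{theorem}

The term $R^0_s$ is present even when $q$ is known with its labels. The term $R^k_s$ is the cost of not knowing the labels in coordinate $k$. The Cauchy--Schwarz and H\"older inequalities give
\[
R_s^k(q)^2\le |I|\sqrt\kappa\,\|b\|_{2/3}/s .
\]
Since $\kappa\le1/s$ for $k\ge1$, we recover the upper bound in (\ref{eq:dk}) for fixed $d$. At the other extreme, suppose that both marginals on $[n]\times[n]$ are proportional to $i^{-2}$. Then $\|q\|_{2/3}=O(1)$ and the light symbols have mass $O(s^{-1/2})$, so $O(1/\eps^2)$ samples suffice in place of $\Theta(n/\eps^2)$.

\medskip
\noindent\textbf{2. One tester for all marginals.}

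\begin{theorem}\label{thm:universal}
There are $c'>0$, depending only on $d$, and a tester with the following guarantee. Given only $s\ge1$ and $\eps\in(0,1/2]$, it draws $O(s\log^{1/4}(1/\eps))$ samples. It accepts every product distribution, and it rejects every $p$ with $\dep(p)>\eps$ and $\OPT(p^\times,c'\eps)\le s$.
\end{theorem}

The loss does not depend on the domain size, and it is constant for constant $\eps$. The budget $s$ is an input: unlike the closeness tester of~\cite{DK16}, ours does not choose when to stop.

\medskip
\noindent\textbf{3. The loss is necessary.} This remains true for any constant slack $\rho$ in the distance.

\begin{theorem}\label{thm:price}
For every $\rho\ge1$ there is $\eps_0>0$ such that the following holds for all $0<\eps\le\eps_0$ and $s\ge\eps^{-18}$. There is a family $\mathcal Q$ of product distributions on some $[n]\times[m]$, all with the same second marginal, such that:
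\begin{itemize}
\item[(a)] $\OPT(q,\eps/\rho)\le s$ for every $q\in\mathcal Q$;
\item[(b)] a tester that accepts every $q\in\mathcal Q$, and rejects every $p$ with $p^\times\in\mathcal Q$ and $\dep(p)>\eps$, needs $\Omega(\rho^{-4}s\log^{1/4}(1/\eps))$ samples.
\end{itemize}
\end{theorem}

As the second marginal is fixed, the bound also applies to testing collections of distributions in the known-weights sampling model of~\cite{LRR13,DK16}.

\subsection{Prior Techniques and Overview of our Approach}

Instance-wise bounds for identity testing are due to Valiant and Valiant~\cite{VV17}; see also~\cite{BW19,CC20}. Our $R_s^0$ is a variational form of their truncated $2/3$-norm. The closest work to ours is that of Lam-Weil, Carpentier and Sriperumbudur~\cite{LCS22}. They sharpened the closeness bound of~\cite{DK16} and matched it up to logarithmic factors, over classes of distributions with similar level sets. The quantity $\kappa$ comes from their work, as does the use of separate weighted statistics for seen and unseen symbols. Closeness corresponds to a table with two columns.

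For independence, later work treats high confidence~\cite{DGKPP21}, permutation tests~\cite{KBW22} and predictions~\cite{AAS26}. We know of no earlier characterization in terms of the marginals. The competitive testers of~\cite{ADJ12,BCW25} face a different benchmark, which knows the alternative itself up to relabeling.

Our upper bounds start as in~\cite{DK16}: we simulate samples from $p^\times$ and compare them with samples from $p$, using the $\ell_2$-statistic of~\cite{CDVV14}. In each view we sort the columns into $T=O(\log(1/\eps))$ buckets by \emph{quantiles} of their estimated mass. The optimality conditions for (\ref{eq:R}) give a linear combination of the $T$ statistics that attains $R_s$. A tester that does not know this combination can use a chi-squared statistic in $T$ dimensions, at a cost of $T^{1/4}$.

Our lower bounds use random signs, as in~\cite{Pan08}, and hide perturbed rows among heavier ones, as in~\cite{CDVV14,DK16}. To treat arbitrary marginals, we give a reduction that preserves them exactly. We then condition on the row counts and bound a permanent. Permanents are used to analyze permutation mixtures in~\cite{HN24}; ours admits an elementary estimate.

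Theorem~\ref{thm:price} rests on the fact that the best linear combination depends on the masses of the light rows, which the samples do not reveal. We construct marginals for which only about $\sqrt T$ of $T$ column groups can conceal dependence, while the row collisions say nothing about which ones. The tester then faces sparse signal detection at its critical sparsity~\cite{Bar02}. For comparison, adapting to a single unknown scale typically costs only an iterated logarithm~\cite{Spo96}.

\subsection{Organization}

Section~\ref{sec:upper} gives the two testers and Section~\ref{sec:lower} the lower bounds. Two technical lemmas are proved in Appendix~\ref{app}.

\section{Our Bucketing Scheme and its Algorithmic Applications}\label{sec:upper}

In this section $q=p^\times$. One sample from $q$ can be produced from $d$ samples from $p$.

\subsection{Reduction to Weighted $\ell_2$-testing}

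Given weights $w_x\in[0,1]$, draw independent counts $X_x\sim\Poi(Sp_x)$ and $Y_x\sim\Poi(Sq_x)$. The \emph{$\ell_2$-statistic at rate $S$} is
\[
Z=\sum_xw_x\big((X_x-Y_x)^2-X_x-Y_x\big).
\]

\begin{lemma}\label{lem:var}
Let $z=S^2\sum_xw_x(p_x-q_x)^2$ and $\tau^2=S^2\sum_xw_x^2q_x^2$. Then $\E Z=z$ and $\Var Z=O(1+\tau^3+z^{3/2})$.
\end{lemma}
\begin{proof}
Put $\lambda=Sq_x$, $D=S(p_x-q_x)$ and $\Sigma=S(p_x+q_x)\le2\lambda+|D|$. The unweighted term for $x$ has mean $D^2$ and variance $2\Sigma^2+4\Sigma D^2=O(\lambda^2+D^2+\lambda D^2+|D|^3)$. Multiplying by $w_x^2$ and summing gives $O(\tau^2+z+\tau z+z^{3/2})$. Finally, $\tau z\le\tau^3+z^{3/2}$.
\end{proof}

The next lemma explains why only the core matters.

\begin{lemma}\label{lem:core}
Mark at most one symbol in each coordinate, and let $\hat K$ be the set of cells with at least two unmarked symbols. Then $\dep(p)\le2(d+1)\sum_{x\in\hat K}|p_x-q_x|$. In particular, $\dep(p)\le4d^2\beta$.
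\end{lemma}
\begin{proof}
The vector $p-q$ sums to zero on each slice $\{x_k=i\}$. If $i$ is unmarked, at most one cell of this slice is outside $\hat K$. Hence the cells with exactly one unmarked symbol contribute at most $d$ times as much as $\hat K$. At most one cell remains, and it contributes no more than all the others together.

For the last claim, mark a most likely symbol in each coordinate. Then $p(\hat K)$ and $q(\hat K)$ are at most $(d-1)\beta$.
\end{proof}

We use two constants: a small $\alpha>0$, and then $M$, sufficiently large in terms of $\alpha$ and $d$. Put $R=\eps/M$. Our testers will reject whenever
\begin{equation}\label{eq:far}
\dep(p)>\eps\qquad\text{and}\qquad R_s(q)\le R .
\end{equation}
If $R<1/s$, the second condition forces $\beta\le R$, which contradicts the first by Lemma~\ref{lem:core}. In that case the testers accept at once. We assume from now on that $R\ge1/s$.

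Both testers begin with the following procedure, which draws $O(s)$ samples in expectation.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm} Make-Buckets

\textbf{Input:} Sample access to $p$, an integer $s\ge2$, and $R\ge1/s$.

\textbf{Output:} ``NO'', or weighted buckets for each view.
\begin{enumerate}
\item Draw $O(\log(d/\alpha))$ samples and mark each symbol that occurs in more than $60\%$ of them. Define $\hat K,\hat J$ as $K,J$, with ``marked'' in place of ``dominant''.
\item Draw $X\sim\Poi(sp(\hat K))$ and $Y\sim\Poi(sq(\hat K))$. If $X-Y>\sqrt{(X+Y)/\alpha}$, return ``NO''.
\item Using separate samples for each coordinate, draw counts $N^k_i\sim\Poi(sq^k_i)$.
\item Let $u=\lceil1/R\rceil$ and $T=1+\lfloor\log_2u\rfloor$. In each view:
\begin{enumerate}
\item Call a row \emph{active} if its count is zero. The row of view $0$ is always active.
\item Let $\hat b_j$ be the product of (count)$/s$ over the symbols of column $j$. Call $j$ \emph{active} if $j\in\hat J$ and $\hat b_j>0$.
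\item Draw $u$ columns from $b$. For $0\le g\le T$, let $y_g$ be the $2^g$-th smallest value of $\hat b_j$ among the active draws, or $\infty$ if there are too few.
\item For $0\le g<T$, let $B_g$ be the set of active columns with $y_g\le\hat b_j<y_{g+1}$. Let $h^g_{ij}=y_g/\hat b_j$ if $i$ is active and $j\in B_g$, and $h^g_{ij}=0$ otherwise.
\end{enumerate}
\end{enumerate}
}}
\medskip

With probability at least $1-\alpha$ every dominant symbol is marked. We then call the marking \emph{good}; it satisfies $\hat K\subseteq K$ and $\hat J\subseteq J$. If $p=q$, Step~2 returns ``NO'' with probability at most $\alpha$, by Chebyshev's inequality conditional on $X+Y$. Sums over $g$ omit empty buckets.

Few buckets suffice because rounding $\hat b_j$ down to $y_g$ changes little on average.

\begin{lemma}\label{lem:quant}
Fix a view, the outcome of Steps 1--3, and $\eta>0$. With probability at least $1-\eta$, the active columns in no bucket have $b$-mass $O_\eta(R)$, and every nonincreasing $f\ge0$ satisfies
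\[
\sum_gb(B_g)f(y_g)\le O_\eta(1)\sum_{j\text{ active}}b_jf(\hat b_j).
\]
\end{lemma}

The proof is in Appendix~\ref{app}. Define the signal and the noise of bucket $g$ by
\[
\mu_g=s^2\sum_xh^g_x(p_x-q_x)^2,\qquad \sigma_g^2=s^2\sum_x(h^g_x)^2q_x^2 .
\]
Our main lemma gives a good linear combination of the buckets.

\begin{lemma}\label{lem:key}
For each view there is a function $\omega:(0,\infty)\to[0,1]$, determined by $s$ and by $q$ up to relabeling, such that the following hold conditional on any good marking. Here $c_1,C_1>0$ depend only on $d$.
\begin{itemize}
\item[(i)] In each view, $\E\sum_g\omega(y_g)^2\sigma_g^2=O(1)$.
\item[(ii)] Under (\ref{eq:far}), either Step 2 returns ``NO'' with probability at least $1/2$, or there is a view in which, with probability at least $c_1$,
\begin{equation}\label{eq:good}
\sum_g\omega(y_g)\mu_g\ge c_1M\qquad\text{and}\qquad\sum_g\omega(y_g)^2\sigma_g^2\le C_1 .
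\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
\emph{The weights.} Fix a view and ignore columns of mass zero. If $\delta\equiv1$ is feasible in (\ref{eq:R}), take $\omega=0$. Otherwise let
\[
\phi(t)=\sum_{i\in I}\min(a_i,t),\qquad\psi(t)=\sum_{i\in I}\min(a_i,t)^2 .
\]
The map $t\mapsto t\psi(t)$ is an increasing bijection of $(0,\infty)$. For $\theta>0$, define $t(y)$ and $\omega(y)$ by
\begin{equation}\label{eq:omega}
\omega(y)=\frac{\psi(t(y))}{3\kappa},\qquad y\,t(y)\,\omega(y)=\theta .
\end{equation}
Since $\psi\le e\kappa$, we have $\omega\le1$. By continuity we can choose $\theta$ so that
\begin{equation}\label{eq:tight}
s^2\sum_{j\in J}b_j^2\,\psi(t(b_j))^2=\kappa .
\end{equation}
Then $\delta_{ij}=\min(1,t(b_j)/a_i)$ is feasible. Using this, and then $t\phi(t)\ge\psi(t)$ with (\ref{eq:omega}) and (\ref{eq:tight}), we get
\begin{equation}\label{eq:theta}
R_s^k(q)\ \ge\ \sum_{j\in J}b_j\phi(t(b_j))\ \ge\ \frac1{3s^2\theta}.
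\end{equation}

Both $t(y)$ and $\omega(y)$ are nonincreasing, so by (\ref{eq:omega}) both $y\omega(y)$ and $yt(y)$ are nondecreasing. Put $r_j=\max(1,b_j/\hat b_j)$ for active $j$, and $r_j=0$ otherwise. For active $j$ it follows that
\begin{equation}\label{eq:stable}
\omega(\hat b_j)\le r_j\,\omega(b_j),\qquad \phi(t(\hat b_j))\le r_j\,\phi(t(b_j)).
\end{equation}
A $\Poi(\lambda)$ count $N$ satisfies $\E[\lambda^2N^{-2};N\ge1]\le6\,\E[\lambda^2/((N+1)(N+2))]\le6$. Hence $\E r_j^2\le1+6^d$.

\emph{Proof of (i).} For $j\in B_g$ we have $\omega(y_g)y_g/\hat b_j\le\omega(\hat b_j)\le r_j\omega(b_j)$. Row activity is independent of the $r_j$, and $\sum_ia_i^2\Pr[i\text{ active}]=\kappa$. So the expectation is at most $(1+6^d)s^2\kappa\sum_{j\in J}b_j^2\omega(b_j)^2$, which equals $(1+6^d)/9$ by (\ref{eq:tight}).

\emph{Proof of (ii): choosing the view.} Let $v_x=\max(q_x-p_x,0)$. By Lemma~\ref{lem:core},
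\[
2v(\hat K)+\big(p(\hat K)-q(\hat K)\big)\ge MR/(2d+2).
\]
Suppose first that the second term is at least half of the right side. We have $R\ge\sqrt{q(K)/s}$. Indeed, this follows from $R\ge1/s$ if $sq(K)<1$, and otherwise $\delta\equiv(sq(K))^{-1/2}$ is feasible in view $0$. Thus in Step~2 the mean $D=\E(X-Y)$ is $\Omega(M)\max(1,\sqrt{sq(K)})$, while
\[
\Var(X-Y)=\E(X+Y)\le D+2sq(K)=O(D^2/M).
\]
For large $M$, Step~2 returns ``NO'' with probability at least $1/2$.

Otherwise $v(\hat K)=\Omega(MR)$. The cells that are light in two given coordinates satisfy $s^2\sum q_x^2\le1$. Their indicator is feasible in view $0$, so their $q$-mass is at most $R$. Let $\hat K_0$ be the cells of $\hat K$ with no light symbol, and $\hat K_k$ those whose only light symbol is in coordinate $k$. Then $v(\hat K_k)=\Omega(MR)$ for some $0\le k\le d$, and we work in view $k$. Since $\hat K_k\subseteq I\times J$ has $q$-mass above $R$, the point $\delta\equiv1$ is infeasible.

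\emph{Proof of (ii): the signal.} Call a cell $(i,j)\in\hat K_k$ \emph{typical} if $i$ and $j$ are active and $\hat b_j\le4^db_j$. A light symbol has count zero with probability at least $1/e$. A heavy symbol has a count between $1$ and four times its mean with probability at least $1-1/e-1/4$. So each cell of $\hat K_k$ is typical with probability at least $3^{-d}$. With probability at least $3^{-d}/2$, the typical cells therefore carry $v$-mass at least $3^{-d}v(\hat K_k)/2=\Omega(MR)$.

By Lemma~\ref{lem:quant}, (\ref{eq:theta}), (\ref{eq:stable}), part (i) and Markov's inequality, the following all hold except with probability $3^{-d}/4$: the active columns in no bucket have mass $O(R)$; we have $\sum_gb(B_g)\phi(t(y_g))=O(R)$; and the second inequality of (\ref{eq:good}) holds.

For a typical cell with $j\in B_g$, we claim that
\[
\omega(y_g)\,h^g_{ij}\,v_{ij}^2\ \ge\ 4^{-d}\theta\,\big(v_{ij}-b_j\min(a_i,t(y_g))\big).
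\]
If the right side is positive, then $v_{ij}>b_jt(y_g)$, because $v_{ij}\le a_ib_j$. By (\ref{eq:omega}), the left side is then at least $\theta(b_j/\hat b_j)v_{ij}\ge4^{-d}\theta v_{ij}$. This proves the claim. Summing it and using (\ref{eq:theta}),
\[
\sum_g\omega(y_g)\mu_g\ge4^{-d}s^2\theta\big(\Omega(MR)-O(R)\big)=\Omega(M).\qedhere
\]
\end{proof}

\subsection{Algorithmic Applications}

For each tester we describe one round. A round returns ``NO'' with probability $O(\alpha)$ on the products it must accept. Under (\ref{eq:far}) it does so with probability at least some $c_2>0$ depending only on $d$. The tester runs $\lceil2/c_2\rceil$ rounds and rejects if any returns ``NO''. It also stops, and accepts, if it exceeds $100$ times its expected sample bound. For small $\alpha$, both errors are at most $1/3$.

\subsubsection{The Informed Tester}

\begin{proof}[Proof of Theorem~\ref{thm:local}(b)]
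Run Make-Buckets. In each view, compute the $\ell_2$-statistic at rate $s$ with weights $\sum_g\omega(y_g)h^g$. Return ``NO'' if one of these statistics exceeds a large constant $C_\alpha$. The $h^g$ have disjoint supports, so Lemma~\ref{lem:var} applies with $z=\sum_g\omega(y_g)\mu_g$ and $\tau^2=\sum_g\omega(y_g)^2\sigma_g^2$.

If $p=q$, then $z=0$, and $\tau^2=O(1/\alpha)$ in every view except with probability $O(\alpha)$. Chebyshev's inequality gives the required bound. Under (\ref{eq:far}), apply Lemma~\ref{lem:key}(ii). On the event (\ref{eq:good}), the statistic has mean $z\ge c_1M$ and variance $O(1+z^{3/2})$. For large $M$ it exceeds $C_\alpha$ with probability at least $1/2$.
\end{proof}

\subsubsection{A Single Tester for All Marginals}

Without $q$ we know neither $\omega$ nor the $\sigma_g$. The latter can be estimated from collisions, by the following lemma, proved in Appendix~\ref{app}.

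\begin{lemma}\label{lem:norm}
Let $h_x\in[0,1]$, and let $Y_x,Y'_x\sim\Poi(\lambda_x)$ be independent. Put $D=\sum_xh_x^2Y_xY'_x$ and $\sigma^2=\E D$. Then $\E(\sigma/\sqrt{1+D})^7=O(1)$.
\end{lemma}

\begin{proposition}\label{prop:universal}
There is a tester that, given an integer $s\ge2$ and $\eps\in(0,1/2]$, draws $O(s\log^{1/4}(1/\eps))$ samples, accepts every product distribution, and rejects every $p$ satisfying (\ref{eq:far}).
\end{proposition}
\begin{proof}
One round is the following.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm} Test-Independence-Universal (one round)

\textbf{Input:} Sample access to $p$, and the parameters $s,\eps$.

\textbf{Output:} ``YES'' or ``NO''.
\begin{enumerate}
\item Run Make-Buckets with $R=\eps/M$, and let $L=T^{1/4}$.
\item In each view:
\begin{enumerate}
\item Draw $Y_x,Y'_x\sim\Poi(Lsq_x)$ and let $D_g=\sum_x(h^g_x)^2Y_xY'_x$.
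\item From one fresh pair of count vectors at rate $Ls$, compute for every $g$ the $\ell_2$-statistic $Z_g$ with weights $h^g/\sqrt{1+D_g}$. From another pair, compute copies $Z'_g$.
\item If $U=\sum_gZ_g(1+Z'_g)$ exceeds $C_\alpha\sqrt T$, return ``NO''.
\end{enumerate}
\item Return ``YES''.
\end{enumerate}
}}
\medskip

Fix a view and condition on the buckets and the $D_g$. All the $Z_g$ and $Z'_g$ are then independent. Lemma~\ref{lem:var} applies to them with
\[
z_g=L^2\mu_g/\sqrt{1+D_g},\qquad\tau_g=L\sigma_g/\sqrt{1+D_g}.
\]
So $U$ has mean $\bar U=\sum_gz_g(1+z_g)$. Writing $V_g=\Var Z_g$ and using Young's inequality,
\[
\Var U=\sum_g\Big(V_g^2+V_g\big(z_g^2+(1+z_g)^2\big)\Big)=O\Big(\sum_g\big(1+\tau_g^7+z_g^{7/2}\big)\Big).
\]
By Lemma~\ref{lem:norm}, except with probability $\alpha$ over the $D_g$,
\begin{equation}\label{eq:varU}
\Var U=O\big(T/\alpha+\bar U^{7/4}\big).
\end{equation}
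If $p=q$, then $\bar U=0$, and Chebyshev's inequality gives the required bound for large $C_\alpha$.

Now assume (\ref{eq:far}). By Lemma~\ref{lem:key}(ii), it suffices to consider buckets that satisfy (\ref{eq:good}). Put $\bar z_g=L^2\mu_g/\sqrt{1+L^2\sigma_g^2}$. Then
\[
c_1ML^2\le\sum_g\omega(y_g)\bar z_g(1+L\sigma_g)\le\|\bar z\|_1+L\sqrt{C_1}\,\|\bar z\|_2\le\|\bar z\|_1+\|\bar z\|_2^2+C_1L^2 .
\]
Since $L^2=\sqrt T$, this gives $\sum_g\bar z_g(1+\bar z_g)=\Omega(M\sqrt T)$.

Each $g$ has $D_g\le4L^2\sigma_g^2$, and hence $z_g\ge\bar z_g/2$, with probability at least $3/4$. With probability at least $1/2$, such $g$ carry at least half of the last sum, so that $\bar U=\Omega(M\sqrt T)$. When this and (\ref{eq:varU}) both hold and $M$ is large, $U$ exceeds $C_\alpha\sqrt T$ with probability at least $1/2$.
\end{proof}

Theorem~\ref{thm:universal} follows from this and Theorem~\ref{thm:local}(a), which is proved below. Let $s'=\lceil s/c\rceil+1$. If $\OPT(q,c'\eps)\le s$, then $R_{s'}(q)\le c'\eps/c$. Take $c'=c/M$ and apply Proposition~\ref{prop:universal} with $s'$.

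\section{Sample Complexity Lower Bounds}\label{sec:lower}

\subsection{A Reduction that Preserves the Marginals}

Let $q$ be a product distribution and let $\delta_x\in[0,1]$ for each cell. Draw independent uniform signs $\xi_x$, once. A \emph{signed sample} from $(q,\delta)$ is a pair $(x,\zeta)$ with $x\sim q$, $\zeta\in\{\pm1\}$ and $\E[\zeta\mid x,\xi]=\xi_x\delta_x$.

We allow $(q,\delta)$ to be random too, again drawn once. We call it \emph{$S$-hidden} if the laws of $S$ signed samples from $(q,\delta)$ and from $(q,0)$ are within total variation distance $1/10$.

\begin{lemma}\label{lem:red}
Fix coordinates $k\ne l$. Suppose that $(q,\delta)$ is $S$-hidden, that $q$ takes values in $\mathcal Q$, and that always
\[
W:=\sum_xq_x\delta_x(1-q^k_{x_k})(1-q^l_{x_l})\ge8\eps>0 .
\]
Then a tester that accepts all of $\mathcal Q$, and rejects every $p$ with $p^\times\in\mathcal Q$ and $\dep(p)>\eps$, uses more than $c_0S$ samples. Here $c_0>0$ is an absolute constant.
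\end{lemma}
\begin{proof}
We turn two signed samples $(x,\zeta)$ and $(x',\zeta')$ into one cell. Choose signs $\zeta_1,\zeta_2$ uniformly subject to $\zeta_1\zeta_2=\zeta$. Replace $x_k$ by $x'_k$ if $\zeta_1=-1$, and replace $x_l$ by $x'_l$ if $\zeta_2=-1$.

Write $e_i$ for a point mass. Given $x$ and $\zeta_1$, the new $k$-th symbol has law $\frac12(e_{x_k}+q^k)+\frac{\zeta_1}2(e_{x_k}-q^k)$, and similarly for $l$. The output therefore has law
\[
p=q+\frac14\sum_x\xi_x\delta_xq_xE_x,\qquad E_x=(e_{x_k}-q^k)\otimes(e_{x_l}-q^l)\otimes\bigotimes_{r\ne k,l}e_{x_r}.
\]
Every one-dimensional marginal of $E_x$ vanishes, so $p^\times=q$.

The triangle inequality gives $\dep(p)\le W$. Also $\E_\xi\dep(p)\ge\E_\xi\langle\xi,p-q\rangle=W/4$. Hence $\dep(p)>W/8\ge\eps$ with probability at least $1/7$.

Reduce the tester's error to $0.01$ by a constant number of repetitions and run it on the output cells. It rejects with probability at most $0.01$ under $(q,0)$, and at least $0.99/7>0.14$ under $(q,\delta)$. It must therefore consume more than $S$ signed samples.
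\end{proof}

\subsection{Lower Bound for Arbitrary Marginals}

\begin{proposition}\label{prop:hidden}
There is an absolute constant $\gamma\in(0,1]$ such that, in each view, (\ref{eq:R}) has a maximizer $\delta^*$ for which a uniformly random relabeling of $(q,\gamma\delta^*)$ is $s$-hidden. Here $\delta^*$ is zero outside $I\times J$.
\end{proposition}
\begin{proof}
Write $\delta=\gamma\delta^*$. We show that with $\Poi(s)$ signed samples the total variation distance is $O(\sqrt\gamma)$. This suffices, because the distance is nondecreasing in the sample size and $\Pr[\Poi(s)\ge s]\ge1/2$.

\emph{View $0$.} We may reveal the relabeling. The counts of the pairs $(x,\pm1)$ are Poisson with means $sq_x(1\pm\xi_x\delta_x)/2$, so
\[
1+\chi^2=\prod_x\cosh(sq_x\delta_x^2)\le\exp\Big(\frac{s^2}2\sum_xq_x^2\delta_x^4\Big)\le e^{\gamma^4/2}.
\]

\emph{View $k\ge1$.} We reveal the relabeling of the columns. For a fixed value of $\sum_ia_i\delta^*_{ij}$, the sum $\sum_i(a_i\delta^*_{ij})^2$ is least when $a_i\delta^*_{ij}=\min(a_i,t_j)$ on $I$, for some $t_j$. We choose a maximizer of this form. Then $\delta_{ij}$ is a nonincreasing function of $a_i$ over all rows.

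Row $i$ receives $r$ samples with probability $\pi_r(i)=e^{-sa_i}(sa_i)^r/r!$, independently of the other rows. Let $C_r$ be the set of rows that receive $r$ samples. Condition on these sets, and on the set of labels given to each $C_r$. This information has the same law in both experiments. Within each $C_r$ the labels are still assigned by a uniform bijection, independently for different $r$.

A row in $C_r$ produces $r$ pairs $(j,\zeta)$. Let $\Lambda_i$ be their likelihood ratio if the row is $i$, averaged over $\xi$. Under the null law,
\[
\E\,\Lambda_i\Lambda_{i'}=\E\Big(1+\sum_jb_j\delta_{ij}\delta_{i'j}\xi_j\Big)^r=:1+G_r(i,i'),
\]
where the $\xi_j$ are independent uniform signs. The inner sum is symmetric and lies in $[-1,1]$. Hence $G_0=G_1=0$ and $0\le G_r(i,i')\le2^r\sum_jb_j^2\delta_{ij}^2\delta_{i'j}^2$.

For a nonnegative $n\times n$ matrix $G$ and a uniform permutation $\varpi$,
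\[
\E\prod_i\big(1+G(i,\varpi(i))\big)\le\sum_{V\subseteq[n]}\frac{(n-|V|)!}{n!}\prod_{i\in V}\sum_{i'}G(i,i')\le\exp\Big(\frac en\sum_{i,i'}G(i,i')\Big),
\]
because $n!/(n-v)!\ge(n/e)^v$. With $G=G_r$, the left side is the second moment of the likelihood ratio of class $C_r$. So the conditional divergence satisfies $1+\chi^2\le\exp(eH)$, where
\[
H=\sum_{r\ge2,\ C_r\ne\emptyset}\frac{2^r}{|C_r|}\sum_jb_j^2\Big(\sum_{i\in C_r}\delta_{ij}^2\Big)^2 .
\]
It remains to prove that $\E H=O(\gamma^2)$. Then $H\le\gamma$ except with probability $O(\gamma)$, and the distance is $O(\sqrt\gamma)$.

Put
\[
\Phi_r=\sum_i\pi_r(i),\qquad m_{rj}=\sum_i\pi_r(i)\delta_{ij}^2,\qquad Q_r=\sum_jb_j^2m_{rj}^2/\Phi_r .
\]
A sum $X$ of independent indicators has $\E\frac1{1+X}=\int_0^1\E z^X\,dz\le\min(1,1/\E X)$, as in the analysis of split distributions in~\cite{DK16}. Given that one or two specified rows lie in $C_r$, the mean of $1/|C_r|$ is thus at most $3/\max(1,\Phi_r)$. Expanding the square, and then using Cauchy--Schwarz with $\|b\|_2\le1$,
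\[
\E H\le3\sum_{r\ge2}2^r\sum_jb_j^2\,\frac{m_{rj}^2+m_{rj}}{\max(1,\Phi_r)}\le3\sum_{r\ge2}2^r\big(Q_r+\sqrt{Q_r}\big).
\]

The ratio $\pi_r(i)/\pi_2(i)=2(sa_i)^{r-2}/r!$ is nondecreasing in $a_i$, while $\delta_{ij}$ is nonincreasing. Chebyshev's association inequality gives $m_{rj}/\Phi_r\le m_{2j}/\Phi_2$. Since $\delta$ vanishes on heavy rows, also $m_{rj}\le2m_{2j}/r!$. So $Q_r\le2Q_2/r!$.

Finally, $\Phi_2=s^2\kappa/2$ and $m_{2j}\le\frac{s^2}2\sum_ia_i^2\delta_{ij}^2$, so the constraint in (\ref{eq:R}) yields $Q_2\le\gamma^4/2$. Therefore $\E H\le6\gamma^2\sum_r2^r/\sqrt{r!}=O(\gamma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(a)]
It suffices to treat each of the $d+2$ terms of $R_s(q)$. For $R^k_s$, take the pair in Proposition~\ref{prop:hidden}. Each cell in the support of $\delta^*$ has two non-dominant symbols, so some pair of coordinates has $W\ge\gamma R_s^k(q)/(9d^2)$. Now apply Lemma~\ref{lem:red}.

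For the term $\min(\beta,1/s)$, assume $\beta>0$ and let $a,b$ be two marginals whose largest masses are at most $1-\beta$. Sort each in decreasing order, and let $A,B$ be the symbols in even positions. Then $a(A),b(B)\in[\beta/2,1/2]$. Let $t=\min(\beta,1/s)/10$ and replace the factor $a\times b$ of $q$ by
\[
a\times b+t\,\big((a|A)-(a|A^c)\big)\otimes\big((b|B)-(b|B^c)\big),
\]
where the bar denotes conditioning. The result is a distribution $p$ with $p^\times=q$ and $\dep(p)=4t$. The laws of $s$ samples from $p$ and from $q$ are within total variation distance $2ts\le1/5$, so no tester separates them.
\end{proof}

\subsection{Lower Bound for a Single Tester}

We now prove Theorem~\ref{thm:price}. Asymptotic notation refers to $\eps\to0$ with $\rho$ fixed, and implied constants are absolute.

Let $T$ be the largest integer with $\sqrt T\,2^{-T}\ge128\eps$. Then $\sqrt T\,2^{-T}\le256\eps$ and $T=(1+o(1))\log_2(1/\eps)$. With $C$ from Theorem~\ref{thm:local} and a large absolute constant $C_2$, put
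\[
s_0=\lfloor s/C\rfloor,\qquad L=C_2\rho^4,\qquad S=\lceil s_0T^{1/4}/L\rceil,\qquad n_0=\lceil S^22^{-8T}\rceil .
\]
For small $\eps$ we have $T^{1/4}\ge L$ and $S\ge s_0\ge2^{17T}$, and hence $n_0\ge2^{9T}S$.

The marginals are as follows.
\begin{itemize}
\item The column marginal $b$ has, for each $g\in[T]$, a \emph{group} of $2^{6g}$ columns of mass $2^{-7g}$ each. Group $g$ has total mass $2^{-g}$ and squared $\ell_2$-norm $2^{-8g}$. One further column has mass $2^{-T}$.
\item The row marginal $a=a^A$ depends on a set $A\subseteq[T]$. For each $\ell\in A$ it has a \emph{class} of $n_04^{T-\ell}$ rows of mass $8^{\ell-T}/(4n_0)$ each. Class $\ell$ has total mass $2^{\ell-T}/4$ and squared norm $\nu_\ell=2^{4(\ell-T)}/(16n_0)$.
\item The remaining row mass $f\ge1/2$ is spread evenly over a \emph{filler class} of $\lceil f^2/\nu_*\rceil$ rows, where $\nu_*=1/n_0-\sum_{\ell\in A}\nu_\ell\ge14/(15n_0)$.
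\end{itemize}
We add rows of mass zero so that all the $a^A$ have the same domain. For every $A$, the filler class has squared norm at least $1/(2n_0)$, and
\begin{equation}\label{eq:norms}
\max_ia_i\le2/n_0,\qquad 1/n_0-O(1/n_0^2)\le\|a\|_2^2\le1/n_0 .
\end{equation}
Let $\mathcal Q$ consist of all row relabelings of the $a^A\times b$ with $\sqrt T/2\le|A|\le2\sqrt T$.

\subsubsection{Each Member of the Family is Easy}

\begin{lemma}\label{lem:easy}
Every $q\in\mathcal Q$ has $R_{s_0}(q)=O(\eps L^{-1/4})$.
\end{lemma}
\begin{proof}
All rows are light and no column is light, so $R^2_{s_0}=0$. Also $1/s_0\le2^{-T}$. Any $\delta$ that is feasible in view $0$ or view $1$ satisfies
\begin{equation}\label{eq:both}
s_0^2\sum_jb_j^2\Big(\sum_ia_i^2\delta_{ij}^2\Big)^2\le\|a\|_2^2\le1/n_0 .
\end{equation}
In view $1$ this holds because $\kappa\le\|a\|_2^2$. In view $0$ it follows from Cauchy--Schwarz.

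Treat the filler as one more class, with index $\ell=T$. There are $O(\sqrt T)$ classes, and a class of index $\ell$ has mass at most $2^{\ell-T}$ and squared norm at least $2^{4(\ell-T)}/(16n_0)$. Let $\bar\delta_{\ell g}$ be the average of $\delta$ over class $\ell$ and group $g$. Dropping the cross terms between classes in (\ref{eq:both}) and applying Jensen's inequality,
\[
\sum_{\ell,g}2^{8(\ell-g)}\,\bar\delta_{\ell g}^{\,4}\le256\cdot2^{8T}n_0/s_0^2=O(\sqrt T/L^2).
\]
The objective in (\ref{eq:R}) is at most $2^{-T}\big(1+\sum_{\ell,g}2^{\ell-g}\bar\delta_{\ell g}\big)$. In this sum, the terms with $2^{\ell-g}<L^{-1/4}$ contribute $O(\sqrt TL^{-1/4})$. By H\"older's inequality, the others contribute at most
\[
\Big(\sum_{\ell,g}2^{8(\ell-g)}\bar\delta_{\ell g}^{\,4}\Big)^{1/4}\Big(\sum_{2^{\ell-g}\ge L^{-1/4}}2^{-4(\ell-g)/3}\Big)^{3/4}
=O\Big(\big(\sqrt T/L^2\big)^{1/4}\big(\sqrt TL^{1/3}\big)^{3/4}\Big),
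\]
which is again $O(\sqrt TL^{-1/4})$. Since $\sqrt TL^{-1/4}\ge1$ and $\sqrt T\,2^{-T}\le256\eps$, the lemma follows.
\end{proof}

For large $C_2$ we get $CR_{s_0}(q)\le\eps/\rho$. Theorem~\ref{thm:local}(b) then gives part (a) of Theorem~\ref{thm:price}.

\subsubsection{The Family is Hard}

Put each element of $[T]$ in $A$ independently with probability $T^{-1/2}$, and condition on $\sqrt T/2\le|A|\le2\sqrt T$. Let $\delta_{ij}=1$ if, for some $g\in A$, row $i$ is in class $g$ and column $j$ is in group $g$. Let $\delta_{ij}=0$ otherwise, and in particular on the filler rows. Let $(q,\delta)$ be the result of relabeling the rows uniformly at random.

\begin{lemma}\label{lem:hard}
For small $\eps$, the pair $(q,\delta)$ is $S$-hidden.
\end{lemma}
\begin{proof}
The conditioning on $|A|$ changes both laws by $o(1)$, so we drop it. Fix $A$ for now. By (\ref{eq:norms}),
\[
S^3\big(\|a\|_3^3+\|a\|_2^4\big)=O(S^3/n_0^2)=O(2^{-T}).
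\]
So with probability $1-o(1)$ no row is sampled three times.

A row that is sampled twice yields a \emph{record} $(j,j',\zeta,\zeta')$ of two columns and two signs. A row that is sampled once yields an independent column from $b$ and a uniform sign. The labels of the sampled rows are uniformly random and distinct, and the samples are exchangeable. So when no row is sampled three times, the data can be generated from the multiset of records by a procedure that depends on neither $A$ nor $\delta$.

We use the following form of the Chen--Stein theorem~\cite[Theorem 2]{AGG89}. Suppose that each indicator in a finite family is independent of all those outside its neighborhood. Then the family is within total variation distance $O(\Delta_1+\Delta_2)$ of independent Poisson variables with the same means. Here $\Delta_1$ sums $\E X\,\E X'$ over pairs of neighbors, and $\Delta_2$ sums $\E XX'$ over pairs of distinct neighbors.

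Take one indicator for each pair of samples and each class, indicating that the two samples share a row of that class. Two indicators are neighbors if their pairs intersect. Then $\Delta_1\le S^3\|a\|_2^4$ and $\Delta_2\le S^3\|a\|_3^3$. So up to an error $o(1)$, the numbers of records from the classes are independent Poisson variables. Each has mean $\binom S2$ times the squared norm of its class.

Given these numbers, the records are independent. The two signs of a record are independent and uniform, unless both samples lie in one cell with $\delta=1$. In that case they are equal and uniform. Hence, up to $o(1)$, the records form a Poisson process with intensity
\[
\binom S2\frac{b_jb_{j'}}4\Big(\frac1{n_0}+\zeta\zeta'\sum_{g\in A}\nu_g\,\mathbf 1[j=j'\in\text{group }g]\Big).
\]
Here we replaced $\|a\|_2^2$ by $1/n_0$, at a cost of $O(S^2/n_0^2)=o(1)$. Under $(q,0)$ the same holds without the second term, so the null process does not depend on $A$. All errors are uniform in $A$.

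Poisson processes with intensities $\lambda'$ and $\lambda$ have $\chi^2$-divergence $\exp\big(\sum(\lambda'-\lambda)^2/\lambda\big)-1$. On the records with $j=j'$ in a group $g\in A$, the exponent is
\[
\binom S2\,2^{-8g}\,n_0\nu_g^2=\binom S2\frac{2^{-8T}}{256\,n_0}\le\frac1{512}.
\]
Now average over $A$. The $T$ groups are independent, and each is perturbed with probability $T^{-1/2}$. This multiplies its $\chi^2$-divergence by $1/T$. In total,
\[
1+\chi^2\le\Big(1+\frac{e^{1/512}-1}T\Big)^T<1.002 .
\]
The total variation distance is at most $\frac12\sqrt{0.002}+o(1)<1/10$.
\end{proof}

Each $g\in A$ contributes $2^{-T}/4$ to $\sum_xq_x\delta_x$, and $(1-a_i)(1-b_j)\ge1/2$ for every cell. Hence $W\ge\sqrt T\,2^{-T}/16\ge8\eps$. By Lemmas~\ref{lem:red} and~\ref{lem:hard}, a tester for the whole family needs more than $c_0S=\Omega(\rho^{-4}s\log^{1/4}(1/\eps))$ samples. This proves part (b) of Theorem~\ref{thm:price}.

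\appendix

\section{Omitted Proofs from Section~\ref{sec:upper}}\label{app}

\subsection{Proof of Lemma~\ref{lem:quant}}

Give each active column the score $\hat b_j$ and each other column the score $\infty$. Let $F(y)$ and $F^-(y)$ be the $b$-masses of the columns with score at most $y$ and with score less than $y$. Generate the $u$ sampled scores by applying the quantile function to independent uniform variables, with order statistics $U_{(1)}\le\dots\le U_{(u)}$. Then $F^-(y_g)\le U_{(2^g)}\le F(y_g)$ for $g<T$.

For $\Gamma\ge6$, a union bound and Chebyshev's inequality give, respectively,
\[
\Pr\Big[U_{(r)}\le\frac r{\Gamma u}\Big]\le\Big(\frac e\Gamma\Big)^r,\qquad
\Pr\Big[U_{(r)}>\frac{\Gamma r}u\Big]\le\frac{\Gamma}{(\Gamma-1)^2\,r}.
\]
Summed over $r=2^g$, these are $O(1/\Gamma)$. So for some $\Gamma=O_\eta(1)$, with probability at least $1-\eta$,
\[
F^-(y_g)\le\Gamma2^g/u\quad(g\le T),\qquad F(y_g)\ge2^g/(\Gamma u)\quad(g<T).
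\]
The case $g=T$ is trivial, since $2^T>u$. The active columns in no bucket have mass $F^-(y_0)\le\Gamma/u\le\Gamma R$.

For the second claim, integrate over the level sets of $f$. This reduces it to the case where $f$ is the indicator of an initial interval of $(0,\infty)$. If no $y_g$ lies in the interval, the left side is zero. Otherwise let $g$ be the largest index for which $y_g$ does. The left side is then at most $F^-(y_{g+1})\le2\Gamma^2F(y_g)$, and the sum on the right is at least $F(y_g)$. \qed

\subsection{Proof of Lemma~\ref{lem:norm}}

We have $\sigma^2=\sum_xh_x^2\lambda_x^2$ and $\Var D=\sum_xh_x^4(\lambda_x^2+2\lambda_x^3)\le\sigma^2+2\sigma^3$. If $\sigma\ge1$, then $\E D^2\le4\sigma^4$, and the Paley--Zygmund inequality gives $\Pr[D\ge\sigma^2/2]\ge1/16$.

Let $r\le\sigma$ be a positive integer. Split each $Y_x$ and $Y'_x$ into $r$ independent Poisson variables of equal mean. This gives $r$ independent versions of $D$, each at most $D$ and each with parameter $\sigma/r\ge1$. Therefore
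\[
\Pr\big[\sigma/\sqrt{1+D}>\sqrt2\,r\big]\le\Pr\big[D<\sigma^2/(2r^2)\big]\le(15/16)^r .
\]
For $r>\sigma$ the left side is zero. So $\sigma/\sqrt{1+D}$ has a uniformly exponential tail, and its seventh moment is bounded. \qed

\end{document}
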